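\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Regret Theory for Markov Decision Processes\\ with Exogenous Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a known system driven by observed exogenous inputs of unknown law. Suppose that the total reward is at most one, that the inputs are governed by $C$ unknown conditional laws, and that at most $W$ state-action pairs are reachable after any fixed input history. We show that the minimax regret over $K$ episodes is $O(\sqrt{CK\log(CW)})$ for every $K$, and $\Omega(\sqrt{CK\log W})$ once $K\ge C\log W$. There is no further dependence, not even logarithmic, on the horizon $H$, the input alphabet, or the number of states. For i.i.d.\ inputs the exact order is $\sqrt{K\log W}$, as in prediction with $W$ experts. For a time-inhomogeneous exogenous chain on $S$ states, with per-step rewards in $[0,1]$, the minimax regret is $\tilde\Theta(\sqrt{H^3SK})$. This closes the gap between the known bounds $\tilde O(H^2\sqrt{SK}+H^3S^2)$ and $\Omega(\sqrt{SK})$. The standard plug-in policy does not attain our rates: it can need $\Omega(H)$ episodes where $O(\log H)$ suffice. The results are statistical. Our policies keep learning within an episode and are not computationally efficient.
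\end{abstract}

\section{Introduction}
In inventory control, energy storage, and revenue management, the effect of a decision is known, and the uncertainty lies in demands, prices, or arrivals that the controller observes but cannot influence. Such problems are modeled as Markov decision processes (MDPs) with exogenous inputs \citep{sinclair,wan}. No exploration is needed, since a recorded input can be replayed at every state, action, and stage. The same reuse makes all the estimated transitions dependent, and known regret bounds pay for this through the dimension of the input law or through powers of the horizon. For Markovian inputs, the upper and lower bounds of \citet{maran} differ by a factor $H^2$ and a burn-in term. For i.i.d.\ inputs on a large alphabet, it has been open, to our knowledge, whether a number of episodes independent of the horizon suffices. We settle both questions.

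Our starting point is the analysis of categorical distributional temporal-difference (TD) learning by \citet{kaya}. There, one transition updates every atom, and in the fixed-horizon case every horizon, so these coordinates behave like endogenous states that share one input. Their sharp evaluation rates rest on two ideas. Following \citet{peng}, they read the trajectory backward, which makes the weights on the noise predictable. They then charge the accumulated noise to the total variance of a bounded martingale. We use the total variance for control, with a conditioning order that resembles their backward reading. By duality, it suffices to compare a Bayesian controller with an oracle that knows the input law. The total variance reduces this comparison to the information that the oracle's current state and action carry about the next input. When the record is read backward from the present, that state-action pair is fixed before any training sample is revealed, and each training sample stands in for the next input. The chain rule then spreads about $\log W$ nats over the whole sample.

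\noindent\textbf{Related work.} For observed i.i.d.\ inputs, \citet{wan} obtain the regret $\tilde\Theta(H\sqrt{rK})$ in terms of an effective dimension $r$, which can be as large as the alphabet. \citet{maran} and \citet{liang} analyze greedy methods for Markovian inputs, and \citet{pla} give minimax bounds, up to logarithms, for discounted problems with i.i.d.\ contexts. Horizon independence in tabular MDPs was raised by \citet{jiang} and is established in \citet{liwangyang} and \citet{zhou}, at a polynomial cost in the number of states. With a simulator, variance reduction \citep{sidford} has a burn-in cost polynomial in $H$, and the leave-one-out analysis of \citet{libreaking} uses independent samples at different states. A recent model-free method covers all accuracies in discounted MDPs \citep{modelfree}. If it tolerates shared samples, it would give an efficient counterpart of our i.i.d.\ bound, with logarithms of the horizon and of the number of states. Our bounds contain neither, and our Markovian results use no simulator. Appendix~\ref{app:related} credits the other techniques we use.

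\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove a variance-dependent guarantee for arbitrary sample sizes and arbitrary, possibly path-dependent, systems. It gives the exact minimax order for i.i.d., periodic, and stagewise independent inputs, and a single-trajectory bound with an additive hitting time.
\item For Markovian inputs observed in episodes, we prove the regret bound $O(\sqrt{CK\log(CW)})$ with no coverage assumption, mixing assumption, or burn-in cost.
\item We prove the lower bound $\Omega(\sqrt{CK\log W})$ for all of these episodic models, and we show that the plug-in policy loses a factor polynomial in $H$.
\end{enumerate}

\section{Control with exogenous inputs}
Fix a horizon $H$ and a finite input alphabet $\Xi$. A \emph{system} consists of an initial state $x_0$, finite nonempty action sets $\mathcal A_h(x)$, rewards $r_h(x,a,z)\ge0$, and finitely supported kernels $f_h(\cdot\mid x,a,z)$, all known. At step $h\in\{0,\dots,H-1\}$, the controller chooses $A_h\in\mathcal A_h(X_h)$, observes the input $Z_h\in\Xi$, collects $r_h(X_h,A_h,Z_h)$, and moves to $X_{h+1}\sim f_h(\cdot\mid X_h,A_h,Z_h)$. We write $G$ for the total reward. A \emph{policy} may use everything observed so far and private randomness, so it is a mixture of finitely many deterministic policies. Logarithms are natural, and $\lesssim$ and $\gtrsim$ hide only universal constants.

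\subsection{Input models}
A known \emph{context map} assigns to each input history a context $c(z_{<h})\in\{1,\dots,C\}$. The unknown parameter is a family $P=(P_1,\dots,P_C)$ of laws on $\Xi$. Given the past, $Z_h$ has law $P_{c_h}$, where $c_h:=c(Z_{<h})$. Thus $C=1$ for i.i.d.\ inputs, $C$ is the period for seasonal inputs, and $C=H$ for stagewise independent inputs. If the inputs are modulated by an observed Markov chain on $S$ states, with its own initial law, then $C=S+1$ in the time-homogeneous case and $C=1+(H-1)S$ otherwise.

We call $P$ \emph{admissible} if $G\le1$ almost surely under every policy. Let $V_P^\pi$ be the mean of $G$ under $\pi$, let $V_P^*:=\max_\pi V_P^\pi$, and let $\Reg_P(\pi):=V_P^*-V_P^\pi$. For each admissible $P$, fix a deterministic optimal policy, called the \emph{oracle}, and let $\sigma_P^2\le1/4$ be the variance of its total reward. The \emph{cumulative regret} over $K$ independent episodes is $\sum_{k\le K}\E\,\Reg_P(\pi_k)$, where $\pi_k$ is computed from the earlier episodes.

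\subsection{Width}
For an input history $z\in\Xi^h$ with $h<H$, let $\mathcal Y(z)$ be the set of pairs $(X_h,A_h)$ that some policy reaches with positive probability when fed $z$. The \emph{width} of the system is $W:=\max_z|\mathcal Y(z)|$. It never exceeds the number of state-action pairs, and components of the state that are functions of the inputs do not count. For example, consider a storage device with $L$ levels and $A$ actions, whose prices are arbitrary functions of the input history. It may need $L|\Xi|^H$ states, but its width is at most $LA$.

\subsection{Finite-sample guarantees}
We first suppose that the data are an array $D=(D_{c,i})_{c\le C,\,i\le n_c}$ of fixed sizes $n_c\ge0$. We write $P^{\otimes n}$ for the law under which the entries are independent with $D_{c,i}\sim P_c$. Let $m_c$ be the number of steps that one episode spends in context $c$, and define
\begin{equation}
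\theta_c(t):=\E_P\min\Bigl\{1,\frac{m_c}{t+1}\Bigr\},\qquad t=0,1,2,\dots
\end{equation}

\begin{theorem}[Fixed sample sizes]\label{thm:fixed}
For every system, context map, sizes $(n_c)$, and $\lambda\in(0,1/2]$, there is a learner $D\mapsto\hat\pi(D)$ such that, for every admissible $P$ and every law $\mathsf Q$ of $D$,
\begin{equation}\label{eq:main}
\E_{\mathsf Q}\,\Reg_P(\hat\pi(D))\le\lambda\sigma_P^2+\frac{17\log(2W)}{\lambda}\sum_c\theta_c(n_c)+\frac{30\,\KL(\mathsf Q\Vert P^{\otimes n})}{\lambda}\max_c\theta_c(n_c).
\end{equation}
If $D\sim P^{\otimes n}$, then with probability at least $1-\delta$ the regret is at most the right-hand side with $\log(1/\delta)$ in place of the divergence.
\end{theorem}
\begin{proof}[Proof sketch]
By the minimax theorem, we may assume that $(P,\mathsf Q)$ has a known prior. The learner keeps a uniformly random fraction of the data and acts Bayes-optimally, updating on the inputs of the current episode. We follow its value function along the oracle's trajectory. A concave potential absorbs the squared increments, and what remains is a sum of squared Hellinger distances between two forecasts of $Z_h$, made with and without the oracle's state and action. Conditioning on the current episode first and revealing the data afterward bounds each term, on average, by $O(\log(2W)/(n_{c_h}+1))$ and a share of the divergence. The full proof is in Appendix~\ref{app:fixed}.
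\end{proof}

\noindent\textbf{Interpretation.} The quantity $\theta_c(n_c)$ is roughly the share of the sample at context $c$ that one episode would use up. The horizon enters only through these shares, so it cancels when the data themselves come in episodes. The divergence term lets us condition on events determined by the data. It gives the high-probability statement, and in Section~\ref{sec:episodic} it allows random sample sizes.

\begin{corollary}[Independent inputs]\label{cor:indep}
Suppose that the context depends only on $h$. For each $\delta\in(0,1)$, there is a learner whose regret after $K$ episodes is $\lesssim\sqrt{(C\log(2W)+\log(1/\delta))/K}$ with probability at least $1-\delta$. There is also an algorithm with cumulative regret $\lesssim\sqrt{CK\log(2W)}$ for every $K$ and every admissible $P$.
\end{corollary}

Next, let the inputs be an irreducible, possibly periodic, Markov chain on $\Xi=\{1,\dots,C\}$ started at a given state, and let the context be the current state of the chain. Let $\mu_{\min}$ be the smallest stationary probability. Let $t_{\mathrm{hit}}:=\max_{e,e'}\E_e[\tau_{e'}]$, where $\tau_{e'}$ is the first positive time at $e'$.

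\begin{corollary}[One Markovian trajectory]\label{cor:traj}
For $\varepsilon,\delta\in(0,1)$, a policy with regret at most $\varepsilon$ can be learned with probability at least $1-\delta$ from one trajectory, started anywhere, of length
\begin{equation}
O\bigl(\mu_{\min}^{-1}H\varepsilon^{-2}\log(2W/\delta)+t_{\mathrm{hit}}\log(2C/\delta)\bigr).
\end{equation}
\end{corollary}
With per-step rewards in $[0,1]$, this reads $\tilde O(\mu_{\min}^{-1}H^3\varepsilon^{-2}+t_{\mathrm{hit}})$ for all $\varepsilon\in(0,H)$. Optimizing the system therefore has a cost of the same form as the $1$-Wasserstein evaluation rate of \citet{kaya}.

Theorem~\ref{thm:fixed} obtains its learner by duality. In a basic case, a closed-form TD-type recursion on input histories achieves the same rate, although its running time is exponential in $H$.

\begin{proposition}[An explicit learner]\label{prop:explicit}
Suppose that $C=1$ and that the only nonzero reward is $r_{H-1}\in[0,1]$. Given $n\ge1$ samples and $\lambda\in(0,1/2]$, the recursion \eqref{eq:update} returns a policy with expected regret at most $2\lambda+H\log(4W)/(\lambda n)$.
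\end{proposition}

\section{Episodic learning with dependent inputs}\label{sec:episodic}
For a general context map, the number of samples that $K$ episodes provide at a context is random, may be heavy-tailed, and depends on the samples at other contexts. Some contexts may never appear.

\begin{theorem}[General context maps]\label{thm:episodic}
There is a universal constant $C_0$ with the following property. For every system, context map, $K\ge2$, and $\lambda\in(0,1/2]$, some learner given $K$ episodes satisfies, for every admissible $P$,
\begin{equation}
\E\,\Reg_P(\hat\pi)\le\lambda\sigma_P^2+\frac{C_0\,C\log(2CW)}{\lambda K}.
\end{equation}
Consequently, there is an algorithm with cumulative regret $\lesssim\sqrt{CK\log(2CW)}$ for every $K$.
\end{theorem}
\begin{proof}[Proof sketch]
The first half of the episodes proposes a list of sample sizes for each context, and we take from the list a size that the second half can supply. The position in the list and the rescaled share $K\theta_c(n_c)$ both have exponential tails. Conditioning on all the positions therefore costs a divergence of order $C$ in \eqref{eq:main}. Appendix~\ref{app:episodic} gives the details.
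\end{proof}

\noindent\textbf{Horizon dependence.} Table~\ref{tab:rates} multiplies our bounds by $H$ to match the per-step normalization of earlier work. In those units, the regret carries an additional $\sqrt H$ when the input law may change at every stage. The model of \citet{maran}, with a fixed initial state, has $C\le HS$, and $W$ is at most the number of endogenous state-action pairs. The benchmark is the same as in the cited works. Their algorithms fix a Markov policy before each episode, whereas ours also uses the inputs seen during the episode.

\begin{table}[t]
\centering\small
\caption{Cumulative regret with observed inputs and per-step rewards in $[0,1]$. Our lower bounds require $H,W\ge3$ and $K\ge C\log W$. In our rows, $S$ counts only the modulating states, and the alphabet may be larger.}\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Inputs & Upper bound & Lower bound\\
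\midrule
\citet{wan} & i.i.d. & $\tilde O(H\sqrt{rK})$ & $\Omega(H\sqrt{rK})$\\
\citet{maran} & inhomogeneous Markov & $\tilde O(H^2\sqrt{SK}+H^3S^2)$ & $\Omega(\sqrt{SK})$\\
This work & i.i.d. & $O(H\sqrt{K\log W})$ & $\Omega(H\sqrt{K\log W})$\\
This work & stagewise independent & $O(\sqrt{H^3K\log W})$ & $\Omega(\sqrt{H^3K\log W})$\\
This work & homogeneous Markov & $O(H\sqrt{SK\log(SW)})$ & $\Omega(H\sqrt{SK\log W})$\\
This work & inhomogeneous Markov & $O(\sqrt{H^3SK\log(HSW)})$ & $\Omega(\sqrt{H^3SK\log W})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Minimax lower bounds}
Call a context map \emph{balanced} if, under some input law, $\E m_c\le2H/C$ for every context that can occur at a step $h\ge1$. The i.i.d., stagewise independent, and periodic models with period at most $H$ are balanced. So are both Markov models, by taking uniform transitions.

\begin{theorem}[Lower bounds]\label{thm:lower}
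Let $H,W\ge3$ and $K\ge1$. Take a balanced context map, and attach to each input $W-1$ binary marks that the map ignores. There are a system with two states, width at most $W$, and rewards in $\{0,1/H\}$, and a prior on $P$, under which every learner given at most $K$ episodes has expected regret
\begin{equation}
\gtrsim\min\bigl\{1,\sqrt{C\log W/K}\bigr\}.
\end{equation}
Hence every algorithm has cumulative regret $\gtrsim\min\{K,\sqrt{CK\log W}\}$ for some $P$.
\end{theorem}
\begin{proof}[Proof sketch]
At each step the controller bets on a mark, and its first success moves it to a rewarding absorbing state. Each mark appears with probability of order $1/H$, and in each context one mark is more likely by a factor $1+\Delta$. A context receives about $KH/C$ samples, each carrying a divergence of order $\Delta^2/H$. Fano's inequality then allows $\Delta^2$ of order $C\log W/K$. See Appendix~\ref{app:lower}.
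\end{proof}

The upper and lower bounds agree up to constants for the independent models, and for the Markov models whenever $\log C\lesssim\log W$. With $W=3$, the marks enlarge the exogenous state space only by a factor of four. Storing each bet in the state for one step then places the instance in the model of \citet{maran}. The minimax regret of that model, from a fixed initial state, is therefore $\tilde\Theta(\min\{HK,\sqrt{H^3SK}\})$ for $S\ge4$ and $H\ge3$.

The usual approach is to plan with the empirical input law. It cannot attain these rates.

\begin{proposition}[The plug-in policy]\label{prop:plugin}
Let $H$ be a multiple of $3$ and $K\ge1$. There is a system with i.i.d.\ inputs, rewards in $[0,1/H]$, width at most $H$, and $\mathrm{poly}(H,K)$ states, on which dynamic programming with the empirical law of $K$ episodes has expected regret at least $\min\{1/6,H/(216K)\}$.
\end{proposition}
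On the same system, Corollary~\ref{cor:indep} gives regret $O(\sqrt{\log H/K})$.

\section{Conclusion}
The statistical cost of control with observed exogenous inputs is set by the number of unknown conditional laws and the logarithm of the width. Two questions are left open. The first is whether the term $\log C$ in Theorem~\ref{thm:episodic} can be removed. The second is whether the exact rates can be attained in polynomial time, or by policies that do not update within an episode.

\appendix

\section{Common ingredients}\label{app:common}
For laws $p,\bar p$ on a finite set, let $\Hel^2(p,\bar p):=\sum_z(\sqrt{p(z)}-\sqrt{\bar p(z)})^2$, and write $p(g)$ for the mean of $g$ under $p$. We use that $\Hel$ is a metric, that $\Hel^2\le\KL$, and that $\KL$ is jointly convex.

\begin{lemma}[Change of measure]\label{lem:hel}
Suppose that $\bar p(g)=0$ and that $|g|\le1$ on the supports of $p$ and $\bar p$. For $|w|\le2$ and $\lambda\in(0,1/2]$,
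\begin{equation}
w\,p(g)-\lambda\,p(g^2)\le\frac5\lambda\Hel^2(p,\bar p).
\end{equation}
\end{lemma}
\begin{proof}
With $d:=\sqrt p-\sqrt{\bar p}$, we have $p-\bar p=2d\sqrt p-d^2$. The Cauchy--Schwarz inequality gives $|p(g)|\le2\sqrt{p(g^2)}\,\Hel+\Hel^2$. The left-hand side is therefore at most
\[
4\sqrt{p(g^2)}\,\Hel-\lambda p(g^2)+2\Hel^2\le(4/\lambda+2)\Hel^2\le5\Hel^2/\lambda.\qedhere
\]
\end{proof}

\noindent\textbf{Choice of $\lambda$.} Suppose that a regret bound $\lambda/4+b/\lambda$ is available for each $\lambda\in(0,1/2]$. Then some $\lambda$ gives regret at most $4\sqrt b$. Indeed, we take $\lambda=2\sqrt b$ if $b\le1/16$, and use $\Reg_P\le1$ otherwise.

\noindent\textbf{Stacks.} Episodes or trajectories can be generated from independent stacks $D_{c,1},D_{c,2},\dots\sim P_c$, by reading the next unused entry of stack $c$ whenever the context is $c$ \citep{billingsley}. The inputs observed in context $c$ are then an initial segment of that stack.

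\section{Analysis with fixed sample sizes}\label{app:fixed}

\subsection{Reduction to a Bayesian problem}
A learner assigns to each of the finitely many data arrays a mixture of deterministic policies, so the learners form a compact convex polytope. For each pair $(P,\mathsf Q)$ with finite divergence, \eqref{eq:main} is a closed affine constraint on the learner. By compactness, it suffices to satisfy any finite family of these constraints, indexed by pairs $(P^j,\mathsf Q^j)$. By von Neumann's minimax theorem, it then suffices to find, for each prior on $j$, a learner that satisfies the prior average of \eqref{eq:main}.

Let $J$ have this prior. Given $J$, draw independently the data $D\sim\mathsf Q^J$, the inputs $Z_0,\dots,Z_{H-1}$ of a test episode under $P^J$, and one extra sample $D_{c,n_c+1}\sim P^J_c$ for each $c$. The extra samples are used only in the analysis. For $s\ge0$, let $\mathcal D_s$ be the collection of the samples $D_{c,i}$ with $i\le s(n_c+1)$. For $s<1$, it contains no extra sample, and the next sample at context $c$ is
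\[
D^+_{c,s}:=D_{c,\lfloor s(n_c+1)\rfloor+1}.
\]

Fix $s\in[0,1)$ and let $\mathcal F_h:=\sigma(\mathcal D_s,Z_{<h})$. Define $\mathcal F_h$-measurable values by $U_H:=0$ and
\begin{equation}\label{eq:bayes}
U_h(x,a):=\E\Bigl[r_h(x,a,Z_h)+\sum_{x'}f_h(x'\mid x,a,Z_h)U_{h+1}(x')\Bigm|\mathcal F_h\Bigr],\qquad U_h(x):=\max_aU_h(x,a).
\end{equation}
Let $\pi^s$ be greedy for these values, and arbitrary on histories of probability zero. By backward induction, its expected total reward in the joint model is $\E U_0(x_0)$. The learner draws $s$ uniformly from $[0,1)$ and plays $\pi^s$.

Suppose that a positive-probability value of $(\mathcal D_s,Z_{<h})$ is given, and that $x$ can be reached on $Z_{<h}$ with accumulated reward $y$. Then
\begin{equation}\label{eq:range}
y+U_h(x)\in[0,1],\qquad y+U_h(x,a)\in[0,1].
\end{equation}
Indeed, each quantity is a conditional mean of total rewards of feasible trajectories, on input sequences that have positive probability under some admissible law.

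\subsection{Total variance along the oracle's trajectory}
Let $(X_h,A_h)$ be the trajectory of the oracle for $P^J$ on the test inputs, let $G_h$ be its reward before step $h$, and let $v:=V^*_{P^J}$. Using independent randomness, draw signs $B_h\in\{-1,1\}$ with conditional mean $G_h-v\in[-1,1]$, and set
\[
Y_h:=(X_h,A_h,B_h).
\]
The variable $Y_h$ does not depend on $s$, and given $Z_{<h}$ it takes at most $2W$ values. Given $J$, the test inputs and the variables $Y_h$ are jointly independent of all the samples. Let $p_h$ be the law of $Z_h$ given $(\mathcal F_h,Y_h)$, and let $\bar p_h$ be its law given $\mathcal F_h$.

Let $\tau$ be the first $h<H$ at which $c_h$ has occurred more than $n_{c_h}+1$ times among $c_0,\dots,c_h$, with $\tau:=H$ if there is none. The event $\{h<\tau\}$ is determined by $Z_{<h}$. Write $\theta^J_c$ for $\theta_c(n_c)$ under $P^J$. Since at most $\min\{m_c,n_c+1\}$ steps before $\tau$ have context $c$,
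\begin{equation}\label{eq:stop}
\sum_h\Pr(h<\tau,\ c_h=c\mid J)\le(n_c+1)\theta^J_c,\qquad\Pr(\tau<H\mid J)\le\sum_c\theta^J_c.
\end{equation}

\begin{lemma}[Total variance]\label{lem:tv}
For every $s\in[0,1)$,
\begin{equation}
\E\,\Reg_{P^J}(\pi^s)\le\lambda\,\E\sigma^2_{P^J}+2\Pr(\tau<H)+\frac5\lambda\sum_{h<H}\E\bigl[\one\{h<\tau\}\Hel^2(p_h,\bar p_h)\bigr].
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi(u):=u-\lambda(u-v)^2$. This function is concave, and $0\le\phi'\le2$ on $[0,1]$. Let $M_h:=G_h+U_h(X_h)$ and $\bar M_h:=G_h+U_h(X_h,A_h)$. By \eqref{eq:range}, $0\le\bar M_h\le M_h\le1$. Define
\[
\Delta_h:=r_h(X_h,A_h,Z_h)+\sum_{x'}f_h(x'\mid X_h,A_h,Z_h)U_{h+1}(x')-U_h(X_h,A_h).
\]
Averaging $M_{h+1}$ over the draw of $X_{h+1}$ gives $\bar M_h+\Delta_h$. Jensen's inequality, the bound $\phi(M_h)\ge\phi(\bar M_h)$, and the exact second-order expansion of $\phi$ give
\begin{equation}\label{eq:step}
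\E\bigl[\one\{h<\tau\}(\phi(M_{h+1})-\phi(M_h))\bigr]\le\E\bigl[\one\{h<\tau\}(\phi'(\bar M_h)\Delta_h-\lambda\Delta_h^2)\bigr].
\end{equation}
Here $\phi'(\bar M_h)=1-2\lambda(G_h-v+U_h(X_h,A_h))$. By the definition of $B_h$, we may replace it inside the expectation by
\[
w_h:=1-2\lambda\bigl(B_h+U_h(X_h,A_h)\bigr)\in[-1,2].
\]
Now condition on $(\mathcal F_h,Y_h)$. Then $w_h$ is fixed, and $\Delta_h=g(Z_h)$ for a fixed function $g$. By \eqref{eq:bayes}, $\bar p_h(g)=0$. By \eqref{eq:range}, $|g|\le1$ on the support of $\bar p_h$, which contains that of $p_h$. Lemma~\ref{lem:hel} thus bounds the right-hand side of \eqref{eq:step} by $(5/\lambda)\E[\one\{h<\tau\}\Hel^2(p_h,\bar p_h)]$.

Summed over $h$, the left-hand sides of \eqref{eq:step} give $\E[\phi(M_\tau)-\phi(M_0)]$. Moreover, $\phi(M_H)-\phi(M_\tau)\le2\cdot\one\{\tau<H\}$. Since $M_H$ is the oracle's total reward, $\E\phi(M_H)=\E[v-\lambda\sigma^2_{P^J}]$. Finally, $\E\phi(M_0)\le\E U_0(x_0)$, which is the expected total reward of $\pi^s$.
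\end{proof}

\subsection{Reading the record backward}
We now condition on the test inputs first and reveal the data afterward. Let
\[
\kappa^j_c(s):=\E\Bigl[\KL\bigl(\mathrm{Law}(D^+_{c,s}\mid J=j,\mathcal D_s)\bigm\Vert P^j_c\bigr)\Bigm|J=j\Bigr],
\]
and write $I$ for mutual information.

\begin{lemma}[Backward chain rules]\label{lem:chain}
For every $h$, every history $z\in\Xi^h$ of positive probability, every context $c$, and every $j$ in the support of the prior,
\begin{align}
(n_c+1)\int_0^1I(Y_h;D^+_{c,s}\mid\mathcal D_s,Z_{<h}=z)\,\mathrm ds&\le\log(2W),\label{eq:chain1}\\
\sum_{c'}(n_{c'}+1)\int_0^1\kappa^j_{c'}(s)\,\mathrm ds&\le\KL\bigl(\mathsf Q^j\Vert(P^j)^{\otimes n}\bigr).\label{eq:chain2}
\end{align}
\end{lemma}
\begin{proof}
Let $\eta(s)$ be the conditional entropy of $Y_h$ given $\mathcal D_s$ on the event $\{Z_{<h}=z\}$, so that $0\le\eta(s)\le\log(2W)$. Fix $u\in[0,1)$ and put $s_i:=(i+u)/(n_c+1)$. For $0\le i\le n_c$, the collection $\mathcal D_{s_{i+1}}$ contains both $\mathcal D_{s_i}$ and $D^+_{c,s_i}=D_{c,i+1}$. The mutual information at $s_i$ is therefore at most $\eta(s_i)-\eta(s_{i+1})$. Summing over $i$ and integrating over $u$ proves \eqref{eq:chain1}.

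For \eqref{eq:chain2}, order all samples $D_{c,i}$ by $i/(n_c+1)$, with ties broken in a fixed way. The sample $D_{c,i}$ is the next sample at $c$ for $s$ in an interval of length $1/(n_c+1)$. For these $s$, all of $\mathcal D_s$ precedes it in the order. By convexity, $\kappa^j_c(s)$ is then at most the expected divergence between the law of $D_{c,i}$ given all its predecessors and $P^j_c$. By the chain rule, these expected divergences sum to $\KL(\mathsf Q^j\Vert(P^j)^{\otimes n})$, since the extra samples contribute zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $q_h$ and $\bar q_h$ be the laws of $D^+_{c_h,s}$ given $(\mathcal F_h,Y_h)$ and given $\mathcal F_h$, respectively. The triangle inequality gives
\begin{equation}\label{eq:three}
\Hel^2(p_h,\bar p_h)\le3\bigl[\KL(q_h\Vert p_h)+\KL(q_h\Vert\bar q_h)+\KL(\bar q_h\Vert\bar p_h)\bigr].
\end{equation}
We multiply by $\one\{h<\tau\}$, take expectations, sum over $h$, and integrate over $s$.

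Given $Z_{<h}=z$, the mean of the middle divergence is the mutual information in \eqref{eq:chain1} with $c=c(z)$. By \eqref{eq:stop}, its total contribution is at most
\[
\sum_c\sum_h\Pr(h<\tau,\ c_h=c)\frac{\log(2W)}{n_c+1}\le\log(2W)\,\E\sum_c\theta^J_c.
\]
For the other two, note that given $(J,\mathcal F_h,Y_h)$ the input $Z_h$ has law $P^J_{c_h}$, while the law of each $D^+_{c,s}$ is its law given $(J,\mathcal D_s)$. The pairs $(q_h,p_h)$ and $(\bar q_h,\bar p_h)$ are conditional averages of this pair of laws. Joint convexity, together with the independence of the samples and the test inputs given $J$, bounds the total contribution of each by
\[
\E\sum_c\sum_h\Pr(h<\tau,\ c_h=c\mid J)\int_0^1\kappa^J_c(s)\,\mathrm ds\le\E\Bigl[\max_c\theta^J_c\cdot\KL\bigl(\mathsf Q^J\Vert(P^J)^{\otimes n}\bigr)\Bigr],
\]
where we used \eqref{eq:stop} and \eqref{eq:chain2}. We insert these bounds and the second part of \eqref{eq:stop} into Lemma~\ref{lem:tv}, integrated over $s$. Since $2\le2\log(2W)/\lambda$, this gives the prior average of \eqref{eq:main}, as required.

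For the high-probability statement, suppose that the event on which the regret exceeds the stated bound has probability more than $\delta$. Let $\mathsf Q$ be $P^{\otimes n}$ conditioned on this event. Then $\KL(\mathsf Q\Vert P^{\otimes n})<\log(1/\delta)$, which contradicts \eqref{eq:main}.
\end{proof}

\subsection{Consequences}
\begin{proof}[Proof of Corollary~\ref{cor:indep}]
The counts $m_c$ are deterministic, so $K$ episodes provide $n_c=Km_c$ independent samples, and $\theta_c(n_c)\le1/K$. Theorem~\ref{thm:fixed} and the choice of $\lambda$ in Appendix~\ref{app:common} give the first claim. Taking $\mathsf Q=P^{\otimes n}$ gives, in the same way, expected regret $\lesssim\sqrt{C\log(2W)/K}$. We rerun this learner before each episode after the first and sum the bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:traj}]
Take $n_c=n$ for all $c$, so that $\sum_c\theta_c(n)\le H/n$. For some $n=O(H\varepsilon^{-2}\log(2W/\delta))$, Theorem~\ref{thm:fixed}, applied to the first $n$ entries of each stack, gives regret at most $\varepsilon$ with probability at least $1-\delta/2$. It remains to bound the time needed to read these entries.

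Fix a state $e'$ and write $\tau:=\tau_{e'}$. Since $\tau^j\le j\sum_{0\le t<\tau}(\tau-t)^{j-1}$, the Markov property and induction give $\E_e\tau^j\le j!\,t_{\mathrm{hit}}^{j-1}\E_e\tau$. With $a:=1/(2t_{\mathrm{hit}})$, it follows that $\E_e\exp(a\tau)\le1+2a\E_e\tau\le2$. The mean return time is at most $1/\mu_{\min}$, so the time $T_n$ of the $n$th visit to $e'$ satisfies $\E\exp(aT_n)\le2\exp(2an/\mu_{\min})$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every state is left $n$ times within $\lceil2n/\mu_{\min}+2t_{\mathrm{hit}}\log(4C/\delta)\rceil$ transitions.
\end{proof}

\section{Analysis of episodic learning}\label{app:episodic}
Let $k:=\lfloor K/2\rfloor$ and form two halves of $k$ episodes. Generate the second half from stacks independent of the first half, and let $N_c$ be the number of entries it reads from stack $c$. Let $T_c(t)$ and $T_c'(t)$ be the sums of $\min\{1,m_c/(t+1)\}$ over the episodes of the first and second half. Both are nonincreasing in $t$ and have mean $k\theta_c(t)$. Define
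\begin{equation}
\ell_c:=\lceil T_c(N_c)\rceil,\qquad n_c:=\min\{t\in\mathbb N_0:T_c(t)\le\ell_c\}\le N_c.
\end{equation}
The learner applies Theorem~\ref{thm:fixed} with sizes $(n_c)$ to the first $n_c$ entries of each stack.

\begin{lemma}[Exponential tails]\label{lem:tails}
For every $c$ and $u>0$, $\Pr(\ell_c\ge u)\le5e^{-u/8}$ and $\Pr(k\theta_c(n_c)\ge u)\le6e^{-u/32}$.
\end{lemma}
\begin{proof}
We first show that any random integer $t\ge0$ satisfies, for $y\ge0$,
\begin{equation}\label{eq:uniform}
\Pr\bigl(k\theta_c(t)\ge u,\ T_c(t)\le y\bigr)\le e^{y-u/2},
\end{equation}
and likewise for $T_c'$. The function $\theta_c$ decreases to zero. If it is always below $u/k$, there is nothing to prove. Otherwise, let $t^*$ be the largest integer with $k\theta_c(t^*)\ge u$. On the event in question, $t\le t^*$, and hence $T_c(t^*)\le y$. The variable $T_c(t^*)$ is a sum of independent terms in $[0,1]$, and $e^{-x}\le1-x/2$ on that interval. So $\E e^{-T_c(t^*)}\le e^{-u/2}$, and Markov's inequality proves \eqref{eq:uniform}.

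Since $T_c'(N_c)\le1$, we obtain $\Pr(k\theta_c(N_c)\ge u)\le e^{1-u/2}$. The halves are independent and $e^x\le1+2x$ on $[0,1]$, so $\E[e^{T_c(N_c)}\mid N_c]\le e^{2k\theta_c(N_c)}$. Splitting according to whether $k\theta_c(N_c)\ge u/4$,
\[
\Pr(T_c(N_c)\ge u)\le e^{1-u/8}+e^{-u/2}\le4e^{-u/8}.
\]
The first claim follows from $\ell_c\le T_c(N_c)+1$. For the second, $T_c(n_c)\le\ell_c$ and \eqref{eq:uniform} give $\Pr(k\theta_c(n_c)\ge u)\le\Pr(\ell_c\ge u/4)+e^{-u/4}\le6e^{-u/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:episodic}]
Let $\ell:=(\ell_c)_c$, and let $p$ be its probability mass function given the first half. Given the first half and $\ell$, the sizes $(n_c)$ are fixed, and the law of the entries used has density at most $1/p(\ell)$ with respect to $P^{\otimes n}$. Applying \eqref{eq:main} conditionally and averaging,
\begin{equation}\label{eq:cond}
\E\,\Reg_P(\hat\pi)\le\lambda\sigma_P^2+\frac{17\log(2W)}\lambda\,\E\sum_c\theta_c(n_c)+\frac{30}\lambda\,\E\Bigl[\max_c\theta_c(n_c)\log\frac1{p(\ell)}\Bigr].
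\end{equation}
Lemma~\ref{lem:tails} and a union bound give $\E\sum_c\theta_c(n_c)\lesssim C/k$ and $\lVert\max_c\theta_c(n_c)\rVert_{L^2}\lesssim\log(2C)/k$.

Let $\varpi(\ell):=\prod_c2^{-\ell_c-1}$, a probability mass function on $\mathbb N_0^C$. Since $\E[\varpi(\ell)/p(\ell)]\le1$, the variable $\Gamma:=\log(\varpi(\ell)/p(\ell))$ satisfies $\Pr(\Gamma\ge u)\le e^{-u}$. Moreover,
\[
0\le\log(1/p(\ell))\le\sum_c(\ell_c+1)+\max\{\Gamma,0\},
\]
so Lemma~\ref{lem:tails} gives $\lVert\log(1/p(\ell))\rVert_{L^2}\lesssim C$. The Cauchy--Schwarz inequality in \eqref{eq:cond} proves the first claim. For the second, we choose $\lambda$ as in Appendix~\ref{app:common}, rerun the learner before each episode after the second, and sum.
\end{proof}

\section{An explicit learner}\label{app:explicit}
Let $D_1,\dots,D_n$ be the samples. In round $i\ge0$, each history $z\in\Xi^h$ with $h<H$ carries positive weights $\omega_i^z(x,a)$ for $(x,a)\in\mathcal Y(z)$ and one more weight $\beta_i^z$. Initially, $\omega_0^z\equiv1/W$ and $\beta_0^z=1$. Let $\omega_i^z(x):=\sum_a\omega_i^z(x,a)$. The policy $\pi_i$ plays $a$ with probability $\pi_i^z(a\mid x):=\omega_i^z(x,a)/\omega_i^z(x)$. Let $d_i^z(x)$ be the probability that $\pi_i$ is at $x$ after being fed $z$, and let $u_i^z(x)$ be the point of $[0,1]$ nearest to
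\begin{equation}\label{eq:price}
\frac{\omega_i^z(x)-\beta_i^zd_i^z(x)}{\lambda\bigl(\omega_i^z(x)+\beta_i^zd_i^z(x)\bigr)}.
\end{equation}
The Bellman target for an input $\xi$ is $q_i^z(x,a;\xi):=\sum_{x'}f_h(x'\mid x,a,\xi)u_i^{z\xi}(x')$ if $h<H-1$, and $r_{H-1}(x,a,\xi)$ if $h=H-1$. With $q:=q_i^z(x,a;D_{i+1})$ and $u:=u_i^z(x)$, the update is
\begin{equation}\label{eq:update}
\omega_{i+1}^z(x,a):=\omega_i^z(x,a)\frac{1+\lambda q}{1+\lambda u},\qquad\beta_{i+1}^z:=\beta_i^z\sum_{x,a}d_i^z(x)\pi_i^z(a\mid x)\frac{1-\lambda q}{1-\lambda u}.
\end{equation}
The output is the uniform mixture of $\pi_0,\dots,\pi_{n-1}$.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
In round $i$, the total weight at $z$ changes by
\[
\lambda\sum_{x,a}\pi_i^z(a\mid x)(q-u)\Bigl[\frac{\omega_i^z(x)}{1+\lambda u}-\frac{\beta_i^zd_i^z(x)}{1-\lambda u}\Bigr].
\]
The bracket has the sign of \eqref{eq:price} minus $u$. It is therefore positive only if $u=1\ge q$, and negative only if $u=0\le q$. So the total weight never increases, and it stays at most $2$. Taking logarithms in \eqref{eq:update}, with Jensen's inequality for $\beta$, we obtain for every data sequence, every $z$, and every $(x,a)\in\mathcal Y(z)$,
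\[
\sum_{i<n}\log\frac{1+\lambda q}{1+\lambda u}\le\log(2W),\qquad\sum_{i<n}\sum_{x,a}d_i^z(x)\pi_i^z(a\mid x)\log\frac{1-\lambda q}{1-\lambda u}\le\log2.
\]
Evaluate both at the history $z=Z_{<h}$ of an independent episode, evaluate the first at the oracle's pair $(X_h,A_h)$, and take expectations. All tables of round $i$ depend only on $D_{\le i}$, so $D_{i+1}$ may be replaced by $Z_h$ in the $i$th term. By concavity of the logarithm, each numerator then contributes at least as much as the denominator at step $h+1$, and the sums over $h$ telescope. Let $u_i$ be the value $u_i^z(x_0)$ at the empty history, and let $G^*$ and $G^i$ be the total rewards of the oracle and of $\pi_i$. We obtain
\[
\sum_{i<n}\E\log\frac{1+\lambda G^*}{1+\lambda u_i}\le H\log(2W),\qquad\sum_{i<n}\E\log\frac{1-\lambda G^i}{1-\lambda u_i}\le H\log2.
\]
Add these, and use $(1+\lambda u_i)(1-\lambda u_i)\le1$ and $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. This gives $\lambda\sum_{i<n}\E[G^*-G^i]\le2n\lambda^2+H\log(4W)$.
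\end{proof}

\section{Minimax lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A:=W-1\ge2$, $p:=1/(8H)$, and $\Delta^2:=\frac18\min\{1,C\log A/K\}$. The unmarked inputs follow a fixed law that witnesses balance. Under the prior, each context $c$ has a favored mark $j_c$, and these are independent and uniform on $\{1,\dots,A\}$. Given the unmarked inputs, all marks are independent Bernoulli variables, with mean $p(1+\Delta)$ for the favored mark of the current context and $p$ for the others.

The system starts in an active state, which pays nothing and in which the controller selects a mark. If that mark equals one, the system moves to an absorbing state, which has one action and pays $1/H$ per step. The width is at most $A+1=W$.

Under any policy, the probability of ever being absorbed is at most $2pH=1/4$. At step $h+1$, the optimal value of the absorbing state is $(H-h-1)/H$, and that of the active state is at most a quarter of this. Neither depends on the input history. Writing the regret as the sum of the expected one-step losses gives
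\begin{equation}\label{eq:gap}
\E\,\Reg_P(\hat\pi)\ge\sum_{h=1}^{H-1}\frac34\,p\Delta\,\frac{H-h-1}H\,\Pr(\text{active at step $h$ and }A_h\ne j_{c_h}).
\end{equation}

Fix $h\ge1$. Let $\hat a$ be the selected mark if the system is active at step $h$, and $1$ otherwise. Condition on all unmarked inputs, on the learner's randomness, and on $j_c$ for $c\ne c_h$. Then $j_{c_h}$ is still uniform, and $\hat a$ is a function of the marks observed so far. Let $\nu$ be the number of these observations made in context $c_h$. By balance, $\E\nu\le2KH/C+H$.

We compare with the law under which no mark is favored in $c_h$. There, $\hat a$ matches an independent uniform index with probability $1/A$. Each of the $\nu$ observations contributes a divergence of at most $p\Delta^2/(1-p)\le\Delta^2/(7H)$. With $\mathrm{kl}$ the divergence between Bernoulli laws, data processing and joint convexity give
\[
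\mathrm{kl}\bigl(\Pr(\hat a=j_{c_h}),1/A\bigr)\le\frac{\Delta^2}7\Bigl(\frac{2K}C+1\Bigr)\le\frac{2\log A+1}{56}\le0.07\log A.
\]
On the other hand, $\mathrm{kl}(2/3,1/A)\ge0.08\log A$. This holds by direct evaluation for $A=2$, and by $\mathrm{kl}(2/3,1/A)\ge\frac23\log A-0.64$ for $A\ge3$. Hence $\Pr(\hat a=j_{c_h})<2/3$, and each probability in \eqref{eq:gap} is at least $1-\frac23-\frac14=\frac1{12}$. It follows that
\[
\E\,\Reg_P(\hat\pi)\ge\frac{(H-1)(H-2)}{256H^2}\Delta\ge\frac\Delta{1152}.
\]
Since $\log A\ge\frac12\log W$, this proves the first claim. In each of its $K$ episodes, an online algorithm is a learner given at most $K$ episodes, so summing under the same prior proves the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
Write $H=3m$, $n:=KH$, and $b:=\min\{1/H,1/(36K)\}$. The inputs are uniform on $\{1,\dots,d\}$, where $d:=\lceil2(n+m)^2/(mb)\rceil$. The controller holds a ticket, initially $0$. In each of the first $m$ steps it may \emph{redraw}, which pays nothing and replaces the ticket by $Z_h$. It may instead \emph{keep} the ticket, which is irrevocable and pays $b$ at that step and at each remaining step of this phase. The ticket wins if it equals one of the next $m$ inputs, and a winning ticket pays $1/H$ in each of the last $m$ steps. There are $O(d)$ states, and the width is at most $m+2\le H$.

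Suppose that the $n$ samples are distinct. Under the empirical law, a ticket outside the sample never wins, and every ticket in the sample is worth
\[
w:=\tfrac13\bigl(1-(1-1/n)^m\bigr)\ge\frac m{6n}=\frac1{18K}>b.
\]
Under that law, a redraw also returns a ticket in the sample with certainty. With a ticket outside the sample at step $h<m$, keeping is thus valued at $(m-h)b$, and redrawing at $(m-h-1)b+w$. The plug-in policy strictly prefers to redraw.

With probability at least $1-(n+m)^2/(2d)$, the samples and the first $m$ test inputs are all distinct. On this event, the plug-in policy redraws $m$ times and then collects at most $m/(3d)$ in expectation. Its expected total reward is therefore at most $(n+m)^2/d\le mb/2$. Keeping the initial ticket earns $mb$, so the expected regret is at least $mb/2=\min\{1/6,H/(216K)\}$.
\end{proof}

\section{Related work}\label{app:related}
Several tools in the proofs are established ones. The total-variance argument for MDPs goes back to \citet{azar}. Its combination with a reverse-time reading of the data, which our conditioning order resembles, appears in \citet{peng} and \citet{kaya}, who use it to bound the error of TD iterates. The reduction from minimax to Bayesian regret follows \citet{abernethy} and \citet{bubeck}, and bounding Bayesian regret by the entropy of the optimal decision is due to \citet{russo}. Conditioning on a random number of samples is the pinning argument of \citet{montanari} and \citet{rt}. Hellinger comparisons that yield horizon-free, variance-dependent bounds appear in \citet{foster}. The choice of values in Appendix~\ref{app:explicit} is a form of defensive forecasting \citep{vovk}.

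The new step is Lemma~\ref{lem:tv} together with \eqref{eq:chain1}. A direct entropy argument would pay for the oracle's whole policy, or for all $H$ of its actions. Conditioning on the current episode before the data lets us pay only for its current state and action.

\end{document}
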